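\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\X}{\mathcal{X}}
\newcommand{\XB}{\mathcal{X}_{\mathrm{BAPG}}}
\newcommand{\N}{\mathcal{N}}

\title{Short and Elementary Convergence Proofs for\\ Gromov-Wasserstein Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the guarantees of \citet{li2022} for two Gromov-Wasserstein solvers: the $O(1/\rho)$ approximation bound and the convergence of Bregman Alternating Projected Gradient (BAPG), and the linear convergence of Bregman Proximal Gradient (BPG). The original analysis imports the Luo-Tseng error bound, a perturbation theorem for quadratic programs, and two general convergence frameworks. We replace them by one identity for quadratic functions and one comparison at the vertices of a polytope. The same arguments give a linear rate for BAPG with a quadratic kernel and a wider range of step sizes for BPG.
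\end{abstract}

\section{Introduction}

The Gromov-Wasserstein (GW) distance compares two metric measure spaces by searching for the coupling that distorts pairwise distances the least \citep{memoli2011}. It has become a common tool for matching shapes \citep{solomon2016} and graphs \citep{xu2019}. For finite spaces, the search is a nonconvex quadratic program over a transportation polytope.

The entropic method eBPG of \citet{solomon2016} and the BPG method of \citet{xu2019} both solve a transport subproblem in every iteration. \citet{li2022} introduced BAPG, which avoids the subproblem by enforcing the row and column constraints in turn, and hBPG, which starts BPG from the output of eBPG. Their main guarantee has three parts:
\begin{enumerate}
\item[(i)] The fixed points of BAPG with penalty $\rho$ lie within $O(1/\rho)$ of the critical set.
\item[(ii)] When the Bregman divergence is symmetric along the iterates, limit points of BAPG are fixed points. For a quadratic kernel, the whole sequence converges.
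\item[(iii)] BPG, and hence hBPG, converges R-linearly to a critical point when the entries of its iterates stay bounded away from zero.
\end{enumerate}

The proofs draw on substantial outside results. Part (i) uses the error bound of \citet{luo1992}, extended to infeasible points, together with a perturbation theorem of \citet{zhang2022} and linear regularity of polyhedra. The second half of (ii) uses the Kurdyka-\L{}ojasiewicz (K\L{}) theory of \citet{attouch2013}. Part (iii) uses the error bound again, the separation of critical values, a cost-to-go estimate, and the template of \citet{zhou2017}. The conference version \citep{li2023} keeps the same route to (i). Since then, \citet{ma2023} have given an analogue of (i) for fused GW, and \citet{zhang2026} have studied BAPG with an increasing penalty. \citet{chen2026} treat entropic BPG without the lower bound through a scaled K\L{} property, and obtain a linear rate under strict complementarity.

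In this paper, we prove all three parts using only linear algebra and textbook facts about polyhedra. For (i), we add the two fixed-point conditions. The kernel and the penalty cancel, leaving a finite union of polytopes on which the required estimate can be checked at the vertices. This produces a single critical point that serves for both the infeasibility bound and the approximation bound. For (ii) and (iii), we group the iterates by support. Within a group that is visited infinitely often, the objective gap is exactly a quadratic form in the projected gradient. A linear rate follows without estimating the distance to the critical set and without confining the iterates to a neighborhood.

Both tools have predecessors, and neither is new as a statement. Lemma~\ref{lem:vertex} is a bounded case of the theorem of \citet{robinson1981} on polyhedral multifunctions. Splitting into polyhedral pieces is his idea, and comparing at vertices is a folklore proof of the bound of \citet{hoffman1952} on a polytope. Proposition~\ref{prop:linear} can be deduced from K\L{} theory and the fact that quadratic programs have \L{}ojasiewicz exponent $1/2$. That exponent goes back to \citet{forti2006}, and \citet{lipong2018} derive it from the Luo-Tseng bound. Restricting a quadratic to faces is also a known device, used recently by \citet{chenpanqi2026}, and our final recursion is that of \citet{polyak1963}. Our contribution is a direct route to (i)--(iii) that invokes none of these theorems. Each of the two tools is proved in full in a few lines.

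\section{The Algorithms}

In this section, we fix the notation and recall the two methods.

\subsection{Problem Setup}

We equip $\mathbb{R}^{n\times m}$ with the Frobenius inner product and norm. Given positive probability vectors $\mu\in\mathbb{R}^n$ and $\nu\in\mathbb{R}^m$, let
\[
C_1=\{\pi\ge0:\pi\mathbf 1_m=\mu\},\qquad C_2=\{\pi\ge0:\pi^T\mathbf 1_n=\nu\},\qquad C=C_1\cap C_2 .
\]
These sets lie in the simplex $\Delta=\{\pi\ge0:\sum_{ij}\pi_{ij}=1\}$, so their elements have norm at most $1$. We study
\begin{equation}\label{eq:gw}
\min_{\pi\in C}\ f(\pi)=\tfrac12\ip{\pi}{Q\pi},
\end{equation}
where $Q$ is any self-adjoint linear operator. Its operator norm $L$ is the Lipschitz constant of $\nabla f$. The GW problem with symmetric matrices $D_X,D_Y$ is the case $Q\pi=-D_X\pi D_Y$, or twice this operator, depending on how the objective is normalized. Our results cover both conventions.

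Write $\N_K(z)=\{v:\ip{v}{y-z}\le0\text{ for all }y\in K\}$ for the normal cone, and $\supp z$ for the set of indices of the nonzero entries of $z$. For a polyhedron $K=\{z\ge0:Bz=b\}$, Farkas' lemma gives
\begin{equation}\label{eq:normal}
\N_K(z)=\N_K^{\,\supp z},\qquad\text{where}\quad \N_K^{I}=\{B^T\lambda-s:\ \lambda\text{ arbitrary},\ s\ge0,\ s_i=0\text{ for }i\in I\}.
\end{equation}
In particular, $\N_C=\N_{C_1}+\N_{C_2}$ on $C$. The critical set of \eqref{eq:gw} is
\[
\X=\{\pi\in C:-Q\pi\in\N_C(\pi)\}.
\]
It is closed, and it is nonempty because it contains the minimizers. Apart from \eqref{eq:normal}, the only polyhedral fact we need is the Minkowski-Weyl theorem: a finitely generated cone is a polyhedron, and a bounded polyhedron (a polytope) is the convex hull of its finitely many vertices. See \citet[Sections 19 and 22]{rockafellar1970}.

Let $h$ be a Legendre function, let $U$ be the interior of its domain, where $\nabla h$ exists and is continuous, and let $D_h(x,y)=h(x)-h(y)-\ip{\nabla h(y)}{x-y}$. As in \citet{li2022}, $h$ is $\sigma$-strongly convex. We use this in the form
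\begin{equation}\label{eq:strong}
D_h(x,y)\ge\tfrac\sigma2\|x-y\|^2,\qquad \ip{\nabla h(x)-\nabla h(y)}{x-y}\ge\sigma\|x-y\|^2\qquad(x,y\in U\cap\Delta).
\end{equation}
The kernel $\frac12\|x\|^2$ and the entropy $\sum_{ij}x_{ij}\log x_{ij}$ both satisfy \eqref{eq:strong} with $\sigma=1$. The updates below evaluate $\nabla h$ at every iterate, so a generated sequence lies in $U$. For the entropy, any positive starting point ensures this. Dropping the initial point if necessary, we assume that each iterate lies in its own constraint set.

\subsection{Bregman Alternating Projected Gradient (BAPG)}

For $\rho>0$, put $\Phi(x,y)=\ip{x}{Qy}+\rho D_h(x,y)$. BAPG performs the updates
\begin{equation}\label{eq:bapg}
\pi^{k+1}=\argmin_{x\in C_1}\Phi(x,w^k),\qquad w^{k+1}=\argmin_{x\in C_2}\Phi(x,\pi^{k+1}).
\end{equation}
Its potential $F_\rho$ is $\Phi$ plus the indicator function of $C_1\times C_2$. Its fixed-point set $\XB$ consists of the pairs $(\pi,w)\in(C_1\cap U)\times(C_2\cap U)$ such that
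\begin{equation}\label{eq:fixed}
-Qw-u\in\N_{C_1}(\pi),\qquad -Q\pi+u\in\N_{C_2}(w),
\end{equation}
where $u=\rho(\nabla h(\pi)-\nabla h(w))$.

\subsection{Bregman Proximal Gradient (BPG) and Its Hybrid Version}

With step sizes $t_k>0$, BPG performs the update
\begin{equation}\label{eq:bpg}
\pi^{k+1}=\argmin_{\pi\in C}\Big\{\ip{Q\pi^k}{\pi}+\frac1{t_k}D_h(\pi,\pi^k)\Big\}.
\end{equation}
The hybrid method differs only in how the starting point is chosen, so it needs no separate analysis.

\section{Theoretical Results}

We begin with the proposition behind both linear rates. Its hypotheses are the usual sufficient decrease and relative error conditions \citep{attouch2013}. A sequence converges \emph{R-linearly} to $z^\star$ if $\|z^k-z^\star\|=O(\eta^k)$ for some $\eta\in(0,1)$.

\begin{proposition}[Descent Sequences of a Quadratic]\label{prop:linear}
Let $q$ be a quadratic function, let $K=\{z\ge0:Bz=b\}$ be bounded, and let $\{z^k\}_{k\ge0}\subset K$. Put $\delta_k=\|z^k-z^{k-1}\|$. Suppose that there are $\alpha,\beta>0$ and $v^k\in\N_K(z^k)$ such that, for all $k\ge1$,
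\[
\textup{(a)}\ \ q(z^{k-1})-q(z^k)\ge\alpha\delta_k^2,\qquad\qquad
\textup{(b)}\ \ \|\nabla q(z^k)+v^k\|\le\beta\delta_k .
\]
Then $z^k$ converges R-linearly to a point $z^\star\in K$ with $-\nabla q(z^\star)\in\N_K(z^\star)$.
\end{proposition}

\begin{proof}
By (a) and compactness, $q(z^k)$ decreases to a finite limit $q^\star$, and $\delta_k\to0$. Put $e_k=q(z^k)-q^\star\ge0$.

Fix a support $I$ that occurs infinitely often, and consider only the indices $k\ge1$ with $\supp z^k=I$. Let $\bar z$ be a limit point of these iterates, and let $P$ be the orthogonal projector onto $T=\{d:Bd=0,\ \supp d\subseteq I\}$. By \eqref{eq:normal}, $Pv^k=0$. Hence (b) shows that $g^k=P\nabla q(z^k)$ satisfies $\|g^k\|\le\beta\delta_k$. In the limit, $P\nabla q(\bar z)=0$ and $q(\bar z)=q^\star$. Let $H=P(\nabla^2q)P$, and let $H^\dagger$ be its pseudoinverse, so that $HH^\dagger H=H$. Since $d=z^k-\bar z\in T$, expanding $q$ at $\bar z$ gives $g^k=Hd$ and
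\begin{equation}\label{eq:identity}
e_k=\tfrac12\ip{d}{Hd}=\tfrac12\ip{g^k}{H^\dagger g^k}\le\tfrac12\|H^\dagger\|\beta^2\delta_k^2 .
\end{equation}

There are finitely many supports, so every sufficiently late iterate has a support that occurs infinitely often. By \eqref{eq:identity} and (a), there is therefore a constant $c>0$ such that, for all large $k$,
\[
e_k\le c\,(e_{k-1}-e_k),\qquad\text{that is,}\qquad e_k\le\frac{c}{1+c}\,e_{k-1}.
\]
Thus $\delta_k\le\sqrt{e_{k-1}/\alpha}$ decays geometrically, and summing the steps shows that $z^k$ converges R-linearly to some $z^\star\in K$. Finally, (b) gives $v^k\to-\nabla q(z^\star)$, and the inequalities $\ip{v^k}{y-z^k}\le0$ for $y\in K$ pass to the limit.
\end{proof}

\subsection{Approximation Bound for the Fixed Points of BAPG}

This subsection does not use Proposition~\ref{prop:linear}. It rests on the following lemma.

\begin{lemma}\label{lem:vertex}
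Let $S\subset\mathbb{R}^{n\times m}\times\mathbb{R}^{n\times m}$ be a finite union of polytopes. Let $X\subseteq\mathbb{R}^{n\times m}$ be a nonempty set that contains every $x$ with $(x,x)\in S$. Then there is a constant $\kappa$ such that
\[
\dist\Big(\frac{x+y}2,X\Big)\le\kappa\|x-y\|\qquad\text{for all }(x,y)\in S .
\]
\end{lemma}

\begin{proof}
Cut the polytopes along the hyperplanes $x_{ij}=y_{ij}$. It suffices to treat each of the finitely many pieces, so assume that $S$ is one polytope on which $\ell(x,y)=\sum_{ij}|x_{ij}-y_{ij}|$ is linear. Let $Z=\{x:(x,x)\in S\}$. If this set is empty, let $Z$ instead consist of any one point of $X$. In both cases $Z$ is a nonempty convex subset of $X$. Hence $\varphi(x,y)=\dist(\frac{x+y}2,Z)$ is convex, and it vanishes at every point of $S$ where $\ell$ does. We can therefore choose $c\ge0$ with $\varphi\le c\ell$ at the finitely many vertices of $S$. Since $\varphi-c\ell$ is convex on $S$, this inequality holds on all of $S$. Take $\kappa=c\sqrt{nm}$.
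\end{proof}

\begin{theorem}[Approximation Bound; {\citealp[Section 3.1]{li2022}}]\label{thm:approx}
There are constants $\tau_1,\tau_2$, depending only on $Q,\mu,\nu,\sigma$, such that for every $\rho>0$ and every $(\pi,w)\in\XB$,
\[
\|\pi-w\|\le\frac{\tau_1}{\rho},\qquad \dist\Big(\frac{\pi+w}2,\X\Big)\le\frac{\tau_2}{\rho}.
\]
\end{theorem}

\begin{proof}
Adding the inclusions \eqref{eq:fixed} shows that $(\pi,w)$ belongs to
\[
S=\{(x,y)\in C_1\times C_2:\ -Q(x+y)\in\N_{C_1}(x)+\N_{C_2}(y)\},
\]
a set that depends on neither $\rho$ nor $h$. By \eqref{eq:normal}, we have $\N_K^I\subseteq\N_K(x)$ when $\supp x\subseteq I$, with equality when $\supp x=I$. So $S$ is the union, over all index sets $I$ and $J$, of the polytopes
\[
\{(x,y)\in C_1\times C_2:\ \supp x\subseteq I,\ \supp y\subseteq J,\ -Q(x+y)\in\N^I_{C_1}+\N^J_{C_2}\}.
\]
Moreover, $(x,x)\in S$ implies $-2Qx\in\N_C(x)$, and hence $x\in\X$. Put $r=\|\pi-w\|$. Lemma~\ref{lem:vertex} gives a constant $\kappa=\kappa(Q,\mu,\nu)$ and a point $z\in\X$ with $\|z-\frac{\pi+w}2\|\le\kappa r$.

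Since $z$ lies in both $C_1$ and $C_2$, the inclusions \eqref{eq:fixed} give $\ip{Qw+u}{z-\pi}\ge0$ and $\ip{Q\pi-u}{z-w}\ge0$. Add these inequalities and use \eqref{eq:strong}. As $z$ is within $(\kappa+\frac12)r$ of both $\pi$ and $w$, we obtain
\[
\rho\sigma r^2\le\ip{u}{\pi-w}\le\ip{Qw}{z-\pi}+\ip{Q\pi}{z-w}\le(2\kappa+1)Lr .
\]
Both claims follow, with $\tau_1=(2\kappa+1)L/\sigma$ and $\tau_2=\kappa\tau_1$.
\end{proof}

\begin{remark}
Testing \eqref{eq:fixed} against a common feasible point is the method of \citet{li2022} for bounding $\|\pi-w\|$. They test against $\proj_C(\pi)$ and need a separate argument to reach $\X$. Here the test point is already critical. Their version of the Luo-Tseng bound is not needed, but it too follows from Lemma~\ref{lem:vertex}. The pairs with $y=\proj_C(x-Qx)$ and $\|x-y\|_\infty\le1$ form a finite union of polytopes, because the first condition says that $y\in C$ and $x-Qx-y\in\N_C(y)$. Such a pair with $x=y$ has $x\in\X$. Hence $\dist(x,\X)\le(\kappa'+\frac12)\|x-y\|$ for all these pairs and some constant $\kappa'$.
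\end{remark}

\subsection{Convergence of BAPG}

The first result is a condensed form of the descent argument of \citet{li2022}.

\begin{theorem}[Limit Points of BAPG; {\citealp[Section 3.2]{li2022}}]\label{thm:sub}
Let $z^k=(\pi^k,w^k)$ be generated by \eqref{eq:bapg}. Suppose that $D_h$ is symmetric on the pairs $(\pi^{k+1},w^k)$ and $(\pi^{k+1},w^{k+1})$ for all $k$. Then
\begin{equation}\label{eq:descent}
\Phi(z^k)-\Phi(z^{k+1})\ge\rho D_h(\pi^k,\pi^{k+1})+\rho D_h(w^k,w^{k+1})\ge\tfrac{\rho\sigma}{2}\|z^{k+1}-z^k\|^2,
\end{equation}
and every limit point of $\{z^k\}$ in $U\times U$ belongs to $\XB$.
\end{theorem}

\begin{proof}
The function $\Phi(\cdot,y)$ is $\rho h$ plus an affine function. If $x^+\in U$ minimizes it over $C_i$, then for $x\in C_i$,
\[
\Phi(x,y)-\Phi(x^+,y)=\ip{\nabla_1\Phi(x^+,y)}{x-x^+}+\rho D_h(x,x^+)\ge\rho D_h(x,x^+).
\]
Apply this with $(x,y)=(\pi^k,w^k)$ and with $(x,y)=(w^k,\pi^{k+1})$, and add. By symmetry the left-hand sides sum to $\Phi(z^k)-\Phi(z^{k+1})$, which proves \eqref{eq:descent}. Since $\Phi(z^k)\ge-L$, it follows that $z^{k+1}-z^k\to0$. Along a subsequence converging in $U\times U$, the optimality conditions of \eqref{eq:bapg} therefore pass to the limit and give \eqref{eq:fixed}.
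\end{proof}

\begin{remark}
The condition that the limit point lie in $U\times U$ is implicit in \citet{li2022}, since the definition of $\XB$ evaluates $\nabla h$ there. It is automatic for a quadratic kernel. It is also automatic for the entropy if $D_h$ is symmetric on all pairs of iterates. In that case $D_h(w^0,x)=D_h(x,w^0)$ is bounded over the iterates $x$, which keeps their entries away from zero.
\end{remark}

The next result adds a rate to the global convergence theorem of \citet[Section 3.2]{li2022}.

\begin{theorem}[Linear Convergence of BAPG with a Quadratic Kernel]\label{thm:quad}
If $h$ is quadratic, then for every $\rho>0$ the sequence $z^k=(\pi^k,w^k)$ converges R-linearly to a critical point of $F_\rho$, that is, to a point of $\XB$.
\end{theorem}

\begin{proof}
Let $A=\nabla^2h$. Then $\Phi(x,y)=\ip{x}{Qy}+\frac\rho2\ip{x-y}{A(x-y)}$ is quadratic and symmetric in its two arguments. We apply Proposition~\ref{prop:linear} with $q=\Phi$ and $K=C_1\times C_2$. Condition (a) is \eqref{eq:descent}. The optimality conditions of \eqref{eq:bapg} say that
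\[
v^{k+1}=-\big(\nabla_1\Phi(\pi^{k+1},w^k),\ \nabla_2\Phi(\pi^{k+1},w^{k+1})\big)\in\N_K(z^{k+1}).
\]
Since $\nabla\Phi(z^{k+1})+v^{k+1}=\big((Q-\rho A)(w^{k+1}-w^k),\,0\big)$, condition (b) holds with $\beta=L+\rho\|A\|$.
\end{proof}

\subsection{Linear Convergence of BPG and hBPG}

\citet{li2022} assume that $\bar t\le\sigma/L$ for an upper bound $\bar t$ on the step sizes, and that $\pi^k\ge\epsilon>0$ entrywise. Their proof also uses a Lipschitz constant of $\nabla h$ along the iterates, which the lower bound supplies for the entropy. That constant is all we need from the lower bound.

\begin{theorem}[Linear Convergence of BPG; {\citealp[Section 3.3]{li2022}}]\label{thm:bpg}
Let $\{\pi^k\}$ be generated by \eqref{eq:bpg} with $0<\underline t\le t_k\le\bar t$ and $\bar tL<2\sigma$. Suppose that $\nabla h$ is $L_h$-Lipschitz on the set of iterates. For the entropy, this holds with $L_h=1/\epsilon$ whenever $\pi^k\ge\epsilon>0$ for all $k$. Then $\pi^k$ converges R-linearly to a point of $\X$.
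\end{theorem}

\begin{proof}
Put $d=\pi^{k+1}-\pi^k$ and $u=(\nabla h(\pi^{k+1})-\nabla h(\pi^k))/t_k$. The optimality condition of \eqref{eq:bpg} is
\[
v^{k+1}=-Q\pi^k-u\in\N_C(\pi^{k+1}).
\]
Testing it against $\pi^k\in C$ and using \eqref{eq:strong} gives $-\ip{Q\pi^k}{d}\ge\ip{u}{d}\ge\sigma\|d\|^2/\bar t$. Therefore
\begin{align*}
f(\pi^k)-f(\pi^{k+1})&=-\ip{Q\pi^k}{d}-\tfrac12\ip{d}{Qd}\ge\big(\sigma/\bar t-L/2\big)\|d\|^2,\\
\|\nabla f(\pi^{k+1})+v^{k+1}\|&=\|Qd-u\|\le\big(L+L_h/\underline t\big)\|d\| .
\end{align*}
Proposition~\ref{prop:linear} now applies with $q=f$, $K=C$, $\alpha=\sigma/\bar t-L/2>0$ and $\beta=L+L_h/\underline t$.
\end{proof}

\begin{remark}
Under the entrywise lower bound, only the full support occurs, and the rate is explicit. By \eqref{eq:identity}, the gap $e_k=f(\pi^k)-\lim_jf(\pi^j)$ satisfies
\[
e_k\le\frac{c}{1+c}\,e_{k-1}\quad\text{for all }k\ge1,\qquad c=\frac{\beta^2\|H^\dagger\|}{2\alpha}.
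\]
Here $P\pi=J_n\pi J_m$, where $J_n=I_n-\frac1n\mathbf 1_n\mathbf 1_n^T$. For $Q\pi=-D_X\pi D_Y$ we get $H\pi=-(J_nD_XJ_n)\,\pi\,(J_mD_YJ_m)$, and hence $\|H^\dagger\|=\|(J_nD_XJ_n)^\dagger\|_2\,\|(J_mD_YJ_m)^\dagger\|_2$ in terms of spectral norms.
\end{remark}

\section{Closing Remark}

We have derived the approximation and convergence guarantees of \citet{li2022} from the identity \eqref{eq:identity} and a comparison at finitely many vertices. The proofs use only that the objective is quadratic and the constraint sets are polytopes. Two restrictions of the original results remain for the entropy kernel: the symmetry hypothesis for BAPG and the lower bound for BPG. The constant $\kappa$, like the Luo-Tseng constant it replaces, depends on the instance, and we do not estimate its size. Bounding it for natural families of graphs would make Theorem~\ref{thm:approx} a quantitative guide for choosing $\rho$.

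\begin{thebibliography}{99}

\bibitem[Attouch et~al.(2013)]{attouch2013}
H.~Attouch, J.~Bolte, and B.~F. Svaiter.
Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss-Seidel methods.
\emph{Mathematical Programming}, 137:91--129, 2013.

\bibitem[Chen and So(2026)]{chen2026}
H.~Chen and A.~M.-C. So.
On the iterate convergence of Bregman projected gradient method.
arXiv:2608.05035, 2026.

\bibitem[Chen et~al.(2026)]{chenpanqi2026}
Y.~Chen, S.~Pan, and A.~Qi.
Explicit KL exponents for PLQ functions on the sphere.
arXiv:2611.32392, 2026.

\bibitem[Forti et~al.(2006)]{forti2006}
M.~Forti, P.~Nistri, and M.~Quincampoix.
Convergence of neural networks for programming problems via a nonsmooth \L{}ojasiewicz inequality.
\emph{IEEE Transactions on Neural Networks}, 17(6):1471--1486, 2006.

\bibitem[Hoffman(1952)]{hoffman1952}
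A.~J. Hoffman.
On approximate solutions of systems of linear inequalities.
\emph{Journal of Research of the National Bureau of Standards}, 49(4):263--265, 1952.

\bibitem[Li and Pong(2018)]{lipong2018}
G.~Li and T.~K. Pong.
Calculus of the exponent of Kurdyka-\L{}ojasiewicz inequality and its applications to linear convergence of first-order methods.
\emph{Foundations of Computational Mathematics}, 18(5):1199--1232, 2018.

\bibitem[Li et~al.(2022)]{li2022}
J.~Li, J.~Tang, L.~Kong, H.~Liu, J.~Li, A.~M.-C. So, and J.~Blanchet.
Fast and provably convergent algorithms for Gromov-Wasserstein in graph data.
arXiv:2205.08115, 2022.

\bibitem[Li et~al.(2023)]{li2023}
J.~Li, J.~Tang, L.~Kong, H.~Liu, J.~Li, A.~M.-C. So, and J.~Blanchet.
A convergent single-loop algorithm for relaxation of Gromov-Wasserstein in graph data.
In \emph{International Conference on Learning Representations}, 2023. arXiv:2303.06595.

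\bibitem[Luo and Tseng(1992)]{luo1992}
Z.-Q. Luo and P.~Tseng.
Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem.
\emph{SIAM Journal on Optimization}, 2(1):43--54, 1992.

\bibitem[Ma et~al.(2023)]{ma2023}
X.~Ma et~al.
Fused Gromov-Wasserstein graph mixup for graph-level classifications.
arXiv:2306.15963, 2023.

\bibitem[M\'emoli(2011)]{memoli2011}
F.~M\'emoli.
Gromov-Wasserstein distances and the metric approach to object matching.
\emph{Foundations of Computational Mathematics}, 11(4):417--487, 2011.

\bibitem[Polyak(1963)]{polyak1963}
B.~T. Polyak.
Gradient methods for the minimisation of functionals.
\emph{USSR Computational Mathematics and Mathematical Physics}, 3(4):864--878, 1963.

\bibitem[Robinson(1981)]{robinson1981}
S.~M. Robinson.
Some continuity properties of polyhedral multifunctions.
\emph{Mathematical Programming Studies}, 14:206--214, 1981.

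\bibitem[Rockafellar(1970)]{rockafellar1970}
R.~T. Rockafellar.
\emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem[Solomon et~al.(2016)]{solomon2016}
J.~Solomon, G.~Peyr\'e, V.~G. Kim, and S.~Sra.
Entropic metric alignment for correspondence problems.
\emph{ACM Transactions on Graphics}, 35(4):1--13, 2016.

\bibitem[Xu et~al.(2019)]{xu2019}
H.~Xu, D.~Luo, H.~Zha, and L.~Carin.
Gromov-Wasserstein learning for graph matching and node embedding.
In \emph{International Conference on Machine Learning}, pages 6932--6941, 2019.

\bibitem[Zhang and Uribe(2026)]{zhang2026}
A.~Zhang and C.~A. Uribe.
Adaptive Bregman alternating projections for feasible Gromov-Wasserstein learning.
arXiv:2610.04264, 2026.

\bibitem[Zhang and Luo(2022)]{zhang2022}
J.~Zhang and Z.-Q. Luo.
A global dual error bound and its application to the analysis of linearly constrained nonconvex optimization.
\emph{SIAM Journal on Optimization}, 32(3):2319--2346, 2022.

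\bibitem[Zhou and So(2017)]{zhou2017}
Z.~Zhou and A.~M.-C. So.
A unified approach to error bounds for structured convex optimization problems.
\emph{Mathematical Programming}, 165(2):689--728, 2017.

\end{thebibliography}

\end{document}
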